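# CONDITION (I) AND WEAK CONVERGENCE OF GENERALIZED STEEPEST DESCENT APPROXIMATION: AN INVARIANCE PRINCIPLE FOR WEAK LIMIT POINTS

Claude

*Autonomous unpublished manuscript*

Let $X$ be a Hilbert space, $\ell_p$, or a closed subspace of $L_p$, where $1<p<\infty$ and, in the last case, $p\ne4,6,8,\dots$. We prove that, for a nonexpansive self-map of a closed convex subset of $X$, the weak limit set of an orbit is invariant and the map preserves the distance from its points to each fixed point, provided a fixed point exists. Consequently, for an $m$-accretive operator with a zero, Condition (I) of Xu and Roach gives weak convergence of the semigroup. It also gives weak convergence of generalized steepest descent approximation when the computed operator values are bounded and the steps satisfy a summability condition. These consequences fail in a uniformly convex, uniformly smooth renorming of $\ell_2$.

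**Key Words and Phrases:** Accretive Operator; Generalized Steepest Descent Approximation; Weak Limit Set; Demipositivity; Stable Banach Space.

## 1. INTRODUCTION

Throughout, $X$ is a real uniformly smooth Banach space and $j$ is its normalized duality mapping. A possibly multivalued operator $A$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *$m$-accretive* if, in addition, $I+A$ is onto. Every continuous accretive $A:X\to X$ is $m$-accretive [13]. Write $N(A)=\{x:0\in Ax\}$.

We say that $A$ satisfies *Condition (I)* if there is $x^*\in N(A)$ such that
$$v\in Ax,\quad \langle v,j(x-x^*)\rangle=0\quad\Longrightarrow\quad x\in N(A).$$
Xu and Roach [17] require this for every zero $x^*$; one will be enough here. The generalized steepest descent approximation is
$$\text{(GSDA)}\qquad y_n=x_n-d_nu_n,\quad x_{n+1}=x_n-c_nv_n,\qquad u_n\in Ax_n,\quad v_n\in Ay_n,$$
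where $c_n>0$ and $d_n\ge0$. Extending the case $d_n=0$ treated in [17], Zhou and Guo [18] stated the following criterion.

***Theorem* ZG** — *Suppose that $A$ is single-valued and locally bounded, that $\langle Ax,j(x-x^*)\rangle\ge0$ for all $x\in D(A)$ and $x^*\in N(A)$, and that Condition (I) holds at every zero. Let $x_0$ be near a zero $x^*$, and let $c_n,d_n$ be sufficiently small null sequences with $\sum c_n=\infty$. Then $x_n\to x^*$ in norm exactly when some strictly increasing $\phi$ with $\phi(0)=0$ satisfies*
$$\text{(C)}\qquad \langle Az,j(z-x^*)\rangle\ge\phi(\|z-x^*\|)\|z-x^*\|\quad\text{for all } z\in\{x_n\}\cup\{y_n\}.$$

Condition (I) is a property of the operator, whereas (C) is a property of the unknown sequence. We ask what Condition (I) gives when (C) is dropped. It does not give norm convergence of the associated semigroup, even for subdifferentials [1]. The classical result on weak convergence is due to Bruck [3].

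***Theorem* B** — *Let $A$ be $m$-accretive in a Hilbert space. Suppose that $A$ is demipositive: there is $x^*\in N(A)$ such that $z\in N(A)$ whenever $z_n\rightharpoonup z$, the vectors $v_n\in Az_n$ are bounded, and $\langle v_n,z_n-x^*\rangle\to0$. Then every orbit of the semigroup generated by $-A$ converges weakly to a zero.*

Condition (I) is demipositivity tested on constant sequences only. It implies demipositivity if $A$ is also odd or weakly closed. See [14, Section 6] for these facts and for discrete versions of Theorem B, and [10] for conditions in Banach spaces.

The obstacle to using (I) alone is that a nonexpansive map need not be weakly continuous. The invariance principle of Dafermos and Slemrod [7] concerns strong limit points, and Foguel's theorem [8] on weak limit points concerns linear contractions of Hilbert space. The closest nonlinear work is Bruck's study [4] of the weak limit set in Hilbert space. To our knowledge, the invariance principle below, which applies to arbitrary orbits, is new.

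We say that $X$ is *of class* (P) if one of the following holds:

- **(a)** $X$ is a Hilbert space (put $p=2$), or $X=\ell_p$ with $1<p<\infty$;
- **(b)** $X$ is a closed subspace of some $L_p(\mu)$, with $1<p<\infty$ and $p\ne4,6,8,\dots$.

Our purpose is to prove an invariance principle for weak limit points in these spaces, and to deduce that (I) can replace demipositivity. We also obtain a necessary and sufficient condition for weak convergence in Hilbert space. Finally, we show that uniform convexity and uniform smoothness do not suffice. Theorems ZG and B are not used in the proofs.

Put $q=\min\{p,2\}$ and $J_qx=\|x\|^{q-2}jx$, with $J_q0=0$. Spaces of class (P) are uniformly convex, and there is $\kappa=\kappa(p)$ such that (see [16])
$$0\le\|x+y\|^q-\|x\|^q-q\langle y,J_qx\rangle\le\kappa\|y\|^q,\qquad \|J_qx-J_qy\|\le\kappa\|x-y\|^{q-1}.\tag{1}$$

The letter $\mathcal U$ denotes a free ultrafilter on $\mathbb N$, and $X_{\mathcal U}\supset X$ is the corresponding ultrapower. A nonexpansive self-map of a bounded closed convex subset of $X$ extends coordinatewise to such a self-map in $X_{\mathcal U}$. We need four known results.

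**Lemma 1.1** (Bruck [5]) — Let $B$ be a bounded closed convex subset of a uniformly convex space. There is a continuous, convex, strictly increasing $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$ such that, for every nonexpansive $V:B\to B$ and every convex combination of points $z_i\in B$,
$$\gamma\Big(\Big\|V\sum\lambda_iz_i-\sum\lambda_iVz_i\Big\|\Big)\le\eta:=\max_{i,k}\big(\|z_i-z_k\|-\|Vz_i-Vz_k\|\big).$$

Suppose that $V0=0$ and that $0$ is one of the $z_i$. Separating positive and negative coefficients, we obtain
$$\Big\|\sum a_iVz_i\Big\|\le\Big\|\sum a_iz_i\Big\|+2\gamma^{-1}(\eta)\qquad\text{whenever }\sum|a_i|\le1.\tag{2}$$

**Lemma 1.2** (Reich [15]) — Let $X$ be uniformly convex and uniformly smooth. Let $z_{n+1}=T_nz_n$, where the $T_n$ are nonexpansive self-maps of a closed convex set. If $x^*,y^*$ are common fixed points, then $\langle z_n,j(x^*-y^*)\rangle$ converges. In particular, at most one weak limit point of $\{z_n\}$ is a common fixed point.

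**Lemma 1.3** — Let $1<p<\infty$.

1. Ultrapowers of $L_p$-spaces are $L_p$-spaces [9]. Separable subspaces of $L_p$-spaces embed isometrically in $L_p(0,1)$.
2. (Krivine and Maurey [11]) For bounded sequences in an $L_p$-space,
$$\lim_{m,\mathcal U}\lim_{i,\mathcal U}\|a_m-b_i\|=\lim_{i,\mathcal U}\lim_{m,\mathcal U}\|a_m-b_i\|.$$
3. (Lusky [12]) Let $p\ne4,6,8,\dots$. Every linear isometry from a finite-dimensional subspace of $L_p(0,1)$ into $L_p(0,1)$ is a norm limit of restrictions of surjective linear isometries of $L_p(0,1)$.

**Lemma 1.4** ([2], [6]) — Let $X$ be uniformly convex and uniformly smooth, and let $A$ be $m$-accretive. Then $\overline{D(A)}$ is convex, and $-A$ generates a nonexpansive semigroup $S(t)$ on it. The set $N(A)$ is closed and consists of fixed points of $S$. If $v\in Ax$, then $t\mapsto S(t)x$ is Lipschitz with constant $\|v\|$. Every Lipschitz orbit $u$ satisfies $-u'(t)\in Au(t)$ almost everywhere.

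The last lemma is a form of Dini's theorem, with continuity replaced by Grothendieck's double limit condition.

**Lemma 1.5** — Let $F(m,h)$, $m\in\mathbb N$, $h\in\mathbb Z$, be a bounded real array. Assume that

- (i) $F(m',h)\le F(m,h)+\varepsilon_m$ for all $m'\ge m$ and all $h$, where $\varepsilon_m\to0$;
- (ii) $\lim_{m,\mathcal U}\lim_{i,\mathcal U}F(m,h_i)=\lim_{i,\mathcal U}\lim_{m,\mathcal U}F(m,h_i)$ for every sequence $\{h_i\}$.

Then $F(m,h)$ converges as $m\to\infty$, uniformly in $h$.

PROOF: By (i), $F_\infty(h)=\lim_mF(m,h)$ exists and $F(m,h)\ge F_\infty(h)-\varepsilon_m$. If the convergence is not uniform, there are $\eta>0$, $m_i\to\infty$ and $h_i$ with $F(m_i,h_i)\ge F_\infty(h_i)+\eta$. For fixed $m$ and all large $i$, (i) then gives
$$F(m,h_i)\ge F_\infty(h_i)+\eta-\varepsilon_m.$$
So the left side of (ii) exceeds the right side by at least $\eta$, a contradiction. □

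## 2. MAIN RESULTS

Let $\omega_w(x)$ denote the set of weak subsequential limits of $\{T^nx\}$.

**Theorem 2.1** — *Let $X$ be of class* (P), *let $C\subset X$ be closed and convex, and let $T:C\to C$ be nonexpansive with a fixed point $x^*$. If $x\in C$, $n_k\to\infty$ and $T^{n_k}x\rightharpoonup w$, then*
$$T^{n_k+1}x\rightharpoonup Tw\qquad\text{and}\qquad\|Tw-x^*\|=\|w-x^*\|.$$
*Moreover, $T$ maps $\omega_w(x)$ onto itself.*

PROOF: Translate so that $x^*=0$, and intersect $C$ with the closed ball of radius $R=\|x\|$ about $0$. Put $x_n=T^nx$. The norms $\|x_n\|$ decrease to some $r$, and we may assume that $r>0$. Take any free ultrafilter $\mathcal U$ containing the set $\{n_k\}$. For $s\in\mathbb Z$ define
$$w_s=\text{weak-}\lim_{n,\mathcal U}x_{n+s}\in C.$$
Then $w_0=w$. Each $w_s$ lies in $\omega_w(x)$, because the weak topology is metrizable on the weak closure of the orbit. Since $\mathcal U$ is arbitrary, it suffices to prove
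$$Tw_s=w_{s+1},\qquad\|w_s\|=\|w_{s+1}\|\qquad(s\in\mathbb Z).\tag{3}$$

CASE (a): The norms $\|x_{n+s}\|$ and the distances $\|x_{n+s}-x_{n+s'}\|$ are nonincreasing in $n$, so they converge. Applying (2) to the powers of $T$ shows that $\lim_n\|\sum_sa_sx_{n+s}\|$ exists for every finitely supported real sequence $(a_s)$.

Let $\xi_s\in X_{\mathcal U}$ be the class of $(x_{n+s})_n$, and let $K$ be the closed span of the $\xi_s$. The space $K$ is reflexive. By the preceding paragraph, $L\xi_s=\xi_{s+1}$ defines a surjective linear isometry of $K$. Taking weak limits along $\mathcal U$ defines a linear contraction $\Gamma:K\to X$ with $\Gamma\xi_s=w_s$.

Consider the array
$$G(m,h)=\langle w_{m+h},J_qx_m\rangle=\langle\xi_h,f_m\rangle,\qquad f_m=(\Gamma L^m)^*J_qx_m\in K^*.$$
Bounded sequences $\{\xi_{h_i}\}$ and $\{f_m\}$ have weak limits $\xi$ and $f$ along $\mathcal U$. Both iterated limits of $G(m,h_i)$ equal $\langle\xi,f\rangle$. Thus $-G$ satisfies (ii) of Lemma 1.5.

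We verify (i). Since $\|\xi_s\|=r$ for all $s$, Lemma 1.1 shows that the extension of $T$ to the ultrapower sends $\lambda\xi_s$ to $\lambda\xi_{s+1}$ for $0<\lambda\le1$. Hence, for $m'\ge m$,
$$\|x_{m'}-\lambda\xi_{m'+h}\|\le\|x_m-\lambda\xi_{m+h}\|.$$
Expanding the $q$th powers by (1), we get
$$G(m,h)-G(m',h)\le\frac{\|x_m\|^q-r^q}{q\lambda}+\frac{\kappa R^q}{q}\lambda^{q-1}.$$
The infimum of the right side over $\lambda\in(0,1]$ tends to $0$ as $m\to\infty$. Lemma 1.5 now yields
$$\langle w_{m+h},J_qx_m\rangle\ \text{ converges as } m\to\infty,\text{ uniformly in } h.\tag{4}$$

Take $m=n+s$ and $h=-n$ in (4). It follows that $\lim_{n,\mathcal U}\langle w_s,J_qx_{n+s}\rangle$ does not depend on $s$. This limit equals $r^{q-p}\|w_s\|^p$. In Hilbert space this is immediate. In $\ell_p$ it follows from coordinatewise convergence and the formula
$$J_qz=\|z\|^{q-p}\big(|z_k|^{p-1}\operatorname{sgn}z_k\big)_k.$$
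Therefore $\|w_s\|$ is constant.

In both kinds of space we have the standard identity
$$\lim_{n,\mathcal U}\|x_{n+s}-z\|^p=r^p-\|w_s\|^p+\|w_s-z\|^p\qquad(z\in X).$$
Applying it to the inequality $\|x_{n+s+1}-Tw_s\|\le\|x_{n+s}-w_s\|$ gives
$$\|w_{s+1}-Tw_s\|^p\le\|w_{s+1}\|^p-\|w_s\|^p=0.$$
This proves (3).

CASE (b): The duality mapping need no longer be weakly continuous. Instead, we approximate $w_s$ in norm by averages of copies of $\xi_s$ in successive ultrapowers.

Let $Y\supset X$ be a closed subspace of an $L_p$-space. Let $B\supset C$ be a bounded closed convex subset of $Y$, and let $V:B\to B$ be a nonexpansive extension of $T$. Call $E\subset B$ *rigid* if $0\in E$, $V(E)=E$, and $V|_E$ extends to a linear isometry $L$ of $\operatorname{span}E$. Such an $L$ is onto.

*Claim.* Let $E$ be rigid, let $e\in\operatorname{span}E$, and let $z_m=\sum_sa_sx_{m+s}$ be a fixed finite linear combination, defined for large $m$. Then
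$$F(m,h)=\|z_m-L^{m+h}e\|$$
converges as $m\to\infty$, uniformly in $h\in\mathbb Z$.

We first check (ii) of Lemma 1.5. Embed the span of the $z_m$ and the $L^he$ isometrically in $L_p(0,1)$. Apply Lemma 1.3(3) to the restriction of $L^{-m}$ to $\operatorname{span}\{L^{m+h}e:|h|\le k\}$. We obtain surjective linear isometries $W_{m,k}$ with
$$\|W_{m,k}L^{m+h}e-L^he\|\le1/k\qquad(|h|\le k).$$
Let $\hat z_m$ be the class of $(W_{m,k}z_m)_k$ in an ultrapower of $L_p(0,1)$. Then
$$F(m,h)=\|\hat z_m-L^he\|\qquad\text{for all } m,h,$$
and (ii) follows from Lemma 1.3(1) and (2).

If $z_m=x_{m+s}$ and $e\in E$, then (i) holds with $\varepsilon_m=0$, because $V$ is nonexpansive. So the Claim holds in this special case.

In general, write $e=\sum b_ie_i$ with $e_i\in E$. By scaling, assume that $\sum|a_s|+\sum|b_i|\le1$. Consider the mutual distances of the finitely many points
$$0,\qquad x_{m+s},\qquad L^{m+h}e_i.$$
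Each distance converges as $m\to\infty$, uniformly in $h$. For two points of $E$ it is constant. For two points of the orbit it is monotone and independent of $h$. For a mixed pair we use the special case. Hence every power of $V$ reduces these distances by at most some $\eta_m\to0$, independent of $h$. Inequality (2) gives (i) with $\varepsilon_m=2\gamma^{-1}(\eta_m)$. The Claim is proved.

Let $\xi_s\in Y_{\mathcal U}$ be the class of $(x_{n+s})_n$. By the Claim,
$$\Big\|\sum_sa_s\xi_{s+k}-L^ke\Big\|=\lim_{n,\mathcal U}F(n+k,-n)$$
does not depend on $k$. Thus $E\cup\{\xi_s:s\in\mathbb Z\}$ is rigid for the extension of $V$ to the ultrapower.

Start with $Y_0=X$ and $E=\{0\}$, and repeat this construction with $Y_l=(Y_{l-1})_{\mathcal U}$. After $N$ steps we have a nonexpansive extension $V_N$ of $T$ and a rigid set
$$\{0\}\cup\{\xi_s^{(l)}:1\le l\le N,\ s\in\mathbb Z\},$$
where $\xi_s^{(l)}\in Y_l$ is the class of the sequence $(x_{n+s})_n$ of $Y_{l-1}$. Put $\zeta_s=N^{-1}\sum_{l=1}^N\xi_s^{(l)}$. Rigidity and Lemma 1.1, with $\eta=0$, give
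$$V_N\zeta_s=\zeta_{s+1},\qquad\|\zeta_s\|=\|\zeta_{s+1}\|.\tag{5}$$

Along $\mathcal U$, the sequence $x_{n+s}-w_s$ is weakly null in $Y_{l-1}$. By (1), for $y\in Y_{l-1}$,
$$\|y+\xi_s^{(l)}-w_s\|^q\le\|y\|^q+\kappa(2R)^q.$$
Induction on $l$ yields $\|\zeta_s-w_s\|^q\le\kappa(2R)^qN^{1-q}$. By (5), both $\|Tw_s-w_{s+1}\|$ and $\big|\|w_s\|-\|w_{s+1}\|\big|$ are at most
$$\|\zeta_s-w_s\|+\|\zeta_{s+1}-w_{s+1}\|.$$
Letting $N\to\infty$ proves (3). □

**Corollary 2.2** — *In the setting of Theorem 2.1, suppose that $\|Tz-x^*\|<\|z-x^*\|$ whenever $Tz\ne z$. Then every orbit of $T$ converges weakly to a fixed point.*

PROOF: By Theorem 2.1, every weak limit point is fixed. By Lemma 1.2, there is only one. □

We can now answer the question of the Introduction.

**Theorem 2.3** — *Let $X$ be of class* (P), *and let $A$ be an $m$-accretive operator satisfying Condition (I). Then $S(t)x$ converges weakly to a zero of $A$ for every $x\in\overline{D(A)}$. Moreover, a sequence $\{x_n\}$ generated by* (GSDA) *converges weakly to a zero of $A$ provided that*

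- (i) *$\{u_n\}$ and $\{v_n\}$ are bounded;*
- (ii) *$\sum c_n=\infty$;*
- (iii) *$\sum c_n(c_n+d_n)^{q-1}<\infty$.*

PROOF: THE SEMIGROUP: Let $x\in D(A)$, so that $u(t)=S(t)x$ is Lipschitz with some constant $M$. Suppose that $\tau_k\to\infty$ and $u(\tau_k)\rightharpoonup w$.

Fix $\theta>0$ and put $T=S(\theta)$. Write $\tau_k=n_k\theta+\sigma_k$ with $0\le\sigma_k<\theta$, and pass to a subsequence along which $\sigma_k\to\sigma$. Then
$$\|u(\tau_k)-T^{n_k}u(\sigma)\|\le M|\sigma_k-\sigma|\to0.$$
Let $x^*$ be the zero in Condition (I). Theorem 2.1 and weak lower semicontinuity of the norm give
$$\|S(\theta)w-x^*\|=\|w-x^*\|,\qquad\|S(\theta)w-w\|\le M\theta.$$

Since $\theta$ is arbitrary, the orbit $b(t)=S(t)w$ is Lipschitz and stays at constant distance from $x^*$. For almost every $t$ we therefore have
$$-b'(t)\in Ab(t),\qquad\langle b'(t),j(b(t)-x^*)\rangle=0.$$
Condition (I) gives $b(t)\in N(A)$ for almost every $t$. As $N(A)$ is closed, $w\in N(A)$.

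Apply Lemma 1.2 to $S(\tau_{k+1}-\tau_k)$ along an increasing sequence of times that realizes two given weak limit points. It shows that these points coincide. Hence $u(t)$ converges weakly to a zero. The conclusion extends to $x\in\overline{D(A)}$ because $\|S(t)x-S(t)y\|\le\|x-y\|$ for all $t$.

THE APPROXIMATION: Let $M$ bound $\|u_n\|$ and $\|v_n\|$. Put $t_k=\sum_{i<k}c_i$ and
$$z(t)=x_k-(t-t_k)v_k\qquad(t_k\le t\le t_{k+1}).$$
On this interval, $\|z(t)-y_k\|\le M(c_k+d_k)$.

Fix $n$ and let $u(t)=S(t-t_n)x_n$ for $t\ge t_n$. Then $\|u'\|\le M$. Accretivity gives $\langle z'-u',J_q(y_k-u)\rangle\le0$ almost everywhere on $[t_k,t_{k+1}]$ for $k\ge n$. By (1),
$$\frac1q\frac d{dt}\|z-u\|^q\le\langle z'-u',J_q(z-u)-J_q(y_k-u)\rangle\le2\kappa M^q(c_k+d_k)^{q-1}.\tag{6}$$
Integrating, we find that for all $m\ge n$,
$$\|x_m-S(t_m-t_n)x_n\|^q\le2q\kappa M^q\sum_{k\ge n}c_k(c_k+d_k)^{q-1}=:\delta_n^q,$$
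and $\delta_n\to0$.

By the first part, $S(t)x_n$ converges weakly to some $z_n^*\in N(A)$. Since $t_m\to\infty$, the sequence $\{x_m\}$ is bounded and all its weak limit points lie within $\delta_n$ of $z_n^*$. Letting $n\to\infty$ shows that there is only one such point and that it belongs to $N(A)$. □

In Hilbert space, (4) describes the weak asymptotics completely. The result is a nonlinear counterpart of Foguel's theorem.

**Theorem 2.4** — *Let $T$ be a nonexpansive self-map of a closed convex subset $C$ of a Hilbert space, with a fixed point $x^*$. For each $x\in C$ there are a closed subspace $W$, a surjective linear isometry $U$ of $W$, and $y\in W$ such that*
$$T^nx-x^*-U^ny\rightharpoonup0.\tag{7}$$
*Moreover, all orbits of $T$ converge weakly if and only if all orbits at constant distance from $x^*$ converge weakly.*

PROOF: Assume that $x^*=0$ and put $x_n=T^nx$. We may suppose that $\|x_n\|\not\to0$. Let $W$ be the closed span of $\omega_w(x)$, and let $P$ be the orthogonal projection onto $W$.

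For $w\in\omega_w(x)$, take $h=-m$ in (4) and compare the indices $m$ and $m+1$. This gives
$$\langle Tw,x_{m+1}\rangle-\langle w,x_m\rangle\to0.$$
By Theorem 2.1, it follows that $\langle Tw,Tw'\rangle=\langle w,w'\rangle$ for all $w,w'\in\omega_w(x)$. Thus $T|_{\omega_w(x)}$ extends to a surjective linear isometry $U$ of $W$. In particular, $w_h=U^hw$ in the notation of (3).

Put $g_m=U^{-m}Px_m$. By (4), for each $w\in\omega_w(x)$ the numbers $\langle g_m,U^hw\rangle$ converge uniformly in $h$. Hence the bounded sequence $\{g_m\}$ has a weak limit $y\in W$, and
$$\langle x_m-U^my,w\rangle=\langle g_m-y,U^{-m}w\rangle\to0.$$
Also $(I-P)x_m\rightharpoonup0$ by the definition of $W$. This proves (7).

Necessity in the last assertion is clear. For sufficiency, suppose that $\{x_n\}$ does not converge weakly. Write $y=y'+y''$, where $Uy'=y'$ and $y''$ is orthogonal to the fixed space of $U$. By (7), $U^ny''$ is not weakly null. Since $W$ is separable, some subsequence $U^{n_k}$ converges in the weak operator topology to an operator $Q$ with $Qy''\ne0$.

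The operator $Q$ commutes with $U^{-1}$, and hence with $Q^*$. So $Q$ is normal, and $Q^2y''\ne0$. The point $w=y'+Qy''$ lies in $\omega_w(x)$, and its orbit
$$T^nw=y'+U^nQy''$$
has constant norm. Along $\{n_k\}$ this orbit converges weakly to $y'+Q^2y''$. Its Cesàro means converge to $y'$, by the mean ergodic theorem. So it does not converge weakly. □

Finally, Theorem 2.3 does not extend to all the spaces considered in [17] and [18].

**Theorem 2.5** — *There is an equivalent norm on $\ell_2$, with moduli of convexity and smoothness of power type $2$, and a bounded linear operator $A$ such that $\langle Af,jf\rangle>0$ for all $f\ne0$, with the following properties. The semigroup generated by $-A$ has an orbit that does not converge weakly. Whenever $\sum c_n=\infty$ and $\sum c_n(c_n+d_n)<\infty$, some sequence generated by* (GSDA) *is bounded and does not converge weakly.*

PROOF: Let $\mu$ be the Cantor measure, that is, the law of $\theta=\sum_{k\ge1}2\epsilon_k3^{-k}$ with independent fair digits $\epsilon_k\in\{0,1\}$. Regard $H=L_2(\mu;\mathbb C)$ as a real Hilbert space, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Put
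$$(Af)(\theta)=i\theta f(\theta),\qquad U_t=e^{-tA}.$$
The operator $A$ is injective and skew-adjoint.

AN ESTIMATE: We show that
$$\sup_{t\ge\tau}|(U_tg,g)|<1\qquad(|g|=1,\ \tau>0).\tag{8}$$
Let $\rho(\theta)$ be the squared modulus of $g(\theta)$. Since $\mu$ has no atoms, $|\int e^{-it\theta}\rho\,d\mu|<1$ for each $t>0$. By continuity, it remains to consider $t\to\infty$.

Choose $k$ with $1\le2t3^{-k}<3$, and let $\sigma_k$ flip the $k$th digit. This map preserves $\mu$. Averaging the integral with its transform under $\sigma_k$ gives
$$\Big|\int e^{-it\theta}\rho\,d\mu\Big|\le\cos\tfrac12+\tfrac12\|\rho\circ\sigma_k-\rho\|_{L_1(\mu)}.$$
The last term tends to $0$, because functions of finitely many digits are dense in $L_1(\mu)$. This proves (8).

THE NORM: Let $\{g_l\}_{l\ge1}$ be dense in the unit sphere of $H$. Define
$$\psi_l(g)=\sup_{t\ge0}|(U_tg,g_l)|,\qquad\Psi(g)=\sum_l2^{-l}\psi_l(g)^2,$$
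$$\|f\|^2=|f|^2+\min_{g\in H}\big(|f-g|^2+\Psi(g)\big).\tag{9}$$
The minimum is attained, and it is a convex, even, $2$-homogeneous function of $f$. Thus (9) defines a norm with $|f|^2\le\|f\|^2\le2|f|^2$. Moreover,
$$2|h|^2\le\|f+h\|^2+\|f-h\|^2-2\|f\|^2\le4|h|^2.$$
The lower bound follows from convexity of the minimum. For the upper bound, use the minimizer for $f$ as a competitor for $f\pm h$. Hence both moduli are of power type $2$.

CONDITION (I): Each $\psi_l(U_tg)$ is nonincreasing in $t\ge0$. Let $|g|=1$, and write $\varphi_a(t)=(U_tg,a)$. Then $\varphi_g(0)=1$ and $\varphi_g''(0)=-|Ag|^2<0$. By (8), there is $\tau>0$ such that every $a$ sufficiently near $g$ satisfies
$$\varphi_a>0\ \text{ and }\ \varphi_a''<0\ \text{ on }[0,\tau],\qquad\sup_{t\ge\tau}|\varphi_a(t)|<\varphi_a(0).$$
Since $Ag\ne0$ and $(Ag,g)=0$, we can choose such an $a=g_l$ with $\varphi_a'(0)=-(Ag,a)<0$. For this $l$ we have $\psi_l(U_tg)=\varphi_a(t)$ for all small $t\ge0$.

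By homogeneity, it follows that for every $g\ne0$ there is $\beta>0$ with
$$\Psi(U_tg)\le\Psi(g)-\beta t\qquad\text{for small } t>0.$$
If $f\ne0$, the minimizer $g$ in (9) is nonzero, since a small positive multiple of $f$ gives a smaller value than $0$. Using $U_tg$ as a competitor for $U_tf$, we get $\|U_tf\|^2\le\|f\|^2-\beta t$ for small $t>0$. Differentiation at $t=0$ gives $\langle Af,jf\rangle\ge\beta/2>0$.

DIVERGENCE: At the times $t=2\pi3^k$,
$$\Big|\int U_t1\,d\mu\Big|=\prod_{l\ge1}|\cos(2\pi3^{-l})|>0.$$
A weak limit of $U_t1$ would be fixed by the group, and hence would be $0$. So $U_t1$ has no weak limit.

For (GSDA) we have $x_{n+1}=(1-ic_n\theta-c_nd_n\theta^2)x_n$. The continuous functions
$$e^{ic_n\theta}(1-ic_n\theta-c_nd_n\theta^2)=1+O(c_n^2+c_nd_n)$$
do not vanish on $[0,1]$. Their product therefore converges uniformly to a continuous function $\Pi$ without zeros. Take $x_0=1/\Pi$. Then $x_n-U_{t_n}1\to0$, where $t_n=\sum_{k<n}c_k$. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, the sequence $\{x_n\}$ is bounded and has no weak limit. □

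*Remark 1*: Condition (I) is strictly weaker than demipositivity, even for Lipschitz operators. Let $\{e_n\}_{n\ge1}$ be the standard basis of $\ell_2$, and let $De_n=e_n/n$. On the Hilbert space $\mathbb R\oplus\ell_2$ define
$$A(s,y)=(s-2\|y\|,\ y+Dy).$$
For distinct points $z=(s,y)$ and $z'=(s',y')$,
$$\langle Az-Az',z-z'\rangle\ge\big(|s-s'|-\|y-y'\|\big)^2+\langle D(y-y'),y-y'\rangle>0.$$
Thus (I) holds and $N(A)=\{0\}$. However, $z_n=(1,e_n)\rightharpoonup(1,0)$, while $\langle Az_n,z_n\rangle=1/n$.

*Remark 2*: Hypothesis (i) of Theorem 2.3 follows from (iii) if $A:X\to X$ is Lipschitz and $\{d_n\}$ is bounded. Indeed, apply (6) on a single step with $u\equiv x^*$. It gives
$$\|x_{k+1}-x^*\|^q\le\big(1+M'c_k(c_k+d_k)^{q-1}\big)\|x_k-x^*\|^q$$
for a constant $M'$. In particular, in Hilbert space, steepest descent with $\sum c_n=\infty$ and $\sum c_n^2<\infty$ converges weakly from every initial point for every Lipschitz accretive $A:X\to X$ satisfying (I).

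*Remark 3*: The restriction $p\ne4,6,8,\dots$ in (b) enters only through Lusky's theorem. For these exponents we have proved the results in $\ell_p$, and we leave them undecided in $L_p(0,1)$.
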